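# Learning Ahead of an Imperfect Human: Dueling Bandits that Extrapolate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Yao, Liu and Xu study continuous dueling bandits with a human whose error at round $t$ is $\mathcal O(t^{\rho-1})$, and obtain regret of order $T^\rho$ for $\rho\ge 1/2$. At this rate the learner improves exactly as fast as the human. We ask whether it can improve faster, by predicting where her preferences are heading. We model her error as the transient of a learning rule with $k$ unknown rates and step size $t^{\nu-1}$, plus an adversarial residual of order $t^{\beta-1}$, where $1/2\le\beta\le\rho<1$. For strongly concave utilities in any fixed dimension, the minimax regret is $\tilde\Theta(T^{e^*})$ with
$$e^*=\beta+\frac{2\nu k}{2\nu k+1-\rho}\,(\rho-\beta).$$
Whenever $\beta<\rho$, this is polynomially smaller than the corruption budget $T^\rho$. More generally, we give an explicit necessary and sufficient condition for one learner to attain prescribed regret exponents against a whole family of such humans. It shows that either $k$ or $\rho$ can be unknown at no polynomial cost, but not both. It also gives the exact tradeoff between extrapolating and staying robust to unstructured errors.

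## 1 Introduction

Systems that learn from comparisons often serve users who are still discovering what they like. Cheng et al. (2024) formalize this in the continuous dueling bandit model of Yue and Joachims (2009). They call a user $\rho$-imperfect if her error in judging a utility difference at round $t$ is $\mathcal O(t^{\rho-1})$. Their algorithm RoSMID has regret of order $\max\{\sqrt T,T^\rho\}$ up to logarithms, and they give a lower bound of the same order in $T$.

The user in their lower bound never learns: her error is a small, fixed function of the actions. A user who does learn reveals more. If her preference for one item is fading, the learner may be able to tell that it will reverse before it does. This suggests a question: *can a learner find a user's true preferences faster than she finds them herself, and by how much?*

**Model and Contributions.** We keep the bound $\mathcal O(t^{\rho-1})$ and assume that, up to a smaller residual, the error on each pair follows a learning curve. The curves include both classical laws of practice: exponentials (Heathcote et al., 2000), for $\nu=1$, and power laws (Newell and Rosenbloom, 1981), for $\nu=0$. Their amplitudes and rates are unknown and may vary arbitrarily between pairs.

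Our first result is the minimax exponent $e^*$. For example, take $\rho=3/4$, one learning rate and no residual. The exponent falls from $3/4$ to $13/18$ if $\nu=1$, to $2/3$ if $\nu=1/4$, and to $1/2$ if $\nu=0$. Errors that follow a power law therefore cost only logarithmic factors. Exponentially decaying errors have a polynomial cost, because they can stay almost flat throughout the horizon.

Our second result determines everything that a single learner can guarantee, at the level of exponents, when it does not know which kind of user it faces. A list of exponents is attainable if and only if every two of them satisfy one explicit inequality (Theorems 1 and 2). The algorithm works on every convex action set and does not need the horizon.

**Comparisons with Related Works.** For our users, the best earlier guarantee in $T$ that we know is the $T^\rho$ bound of Cheng et al. (2024), who build on Kumagai (2017). Bounds for adversarial corruption grow at least linearly in the corruption budget (Lykouris et al., 2018; Agarwal et al., 2021; Di et al., 2024; Liu et al., 2024), so they also stop at $T^\rho$. Yao et al. (2022) bound the error of a learning user but do not extrapolate it.

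The idea of inferring a target from an agent's progress appears in inverse reinforcement learning (Jacq et al., 2019) and online experimentation (Hohnhold et al., 2015). Bandits with parametric dynamics (Mintz et al., 2017; Cella et al., 2021) let the reward itself evolve. Faw et al. (2025) study finitely many arms whose feedback bias evolves with the learner's choices. Here the utility is fixed, and the feedback approaches it only in the limit.

Our tools have classical origins. The growth bound for exponential sums is an elementary case of Turán's inequality (Turán, 1984; Nazarov, 1993). Brown and Grabovsky (2024) study extrapolation with unboundedly many exponentials. The order $2k$ arises as it does in moment matching for finite mixtures (Wu and Yang, 2020). Our pairwise condition is a regret analogue of the between-class modulus of Cai and Low (2005), and our selection rule follows Lepski (1990). The argument that low regret on one class limits exploration against another is that of Locatelli and Carpentier (2018) and Hadiji (2019). The new ingredients are the sharp separation between two classes of learning curves, which involves two time scales, and a sampling scheme that attains it in regret.

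## 2 The Problem of Learning Ahead of an Imperfect Human

**Notation.** We write $z_+=\max\{z,0\}$. The notation $\tilde{\mathcal O}$ hides powers of $\log(dT)$. Positive constants $c,C$ may change between lines. They depend on the fixed model parameters below, but not on $d$ or $T$.

**Basics of Continuous Dueling Bandits.** The action set $\mathcal A\subset\mathbb R^d$ is compact and convex. The unknown utility $\mu$ is $\alpha$-strongly concave and $\kappa$-smooth. Its maximizer $a^*$ may lie on the boundary. Put $\mathrm{gap}(a)=\mu(a^*)-\mu(a)$ and assume $\mathrm{gap}\le\tau_0$.

At round $t$ the learner presents $a_t,a_t'\in\mathcal A$, possibly equal. It observes $Y_t\in\{0,1\}$ with conditional mean
$$\sigma\big(\mu(a_t)-\mu(a_t')+c_t(a_t,a_t')\big).$$
The errors will satisfy $|c_t|\le 2B$. The link obeys $\sigma(-z)=1-\sigma(z)$. On $[-\tau_0-2B,\tau_0+2B]$ it takes values in $(0,1)$ and has $0<\underline\sigma\le\sigma'\le\overline\sigma$. The learner knows these constants and the link. Proposition 3 treats an unknown link.

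**Modeling a Human Who Learns.** Suppose the user's misperception $\xi\in\mathbb R^k$ follows gradient flow on a quadratic loss with step size $t^{\nu-1}$. That is, $\dot\xi=-t^{\nu-1}M\xi$ for a symmetric positive definite $M$. Every linear function of $\xi$ is then a sum of $k$ exponentials in the clock
$$\chi(t)=t^\nu\quad(0<\nu\le1),\qquad \chi(t)=\log t\quad(\nu=0).$$
The parameter $\nu$ is fixed and known throughout.

**Definition 1 (Types).** Let $\mathcal H(k,\rho)$ be the set of *transients*
$$h(t)=\sum_{p=1}^k b_p\exp(-\lambda_p\chi(t)),\qquad b_p\in\mathbb R,\ \lambda_p>0,$$
that satisfy $|h(t)|\le Bt^{\rho-1}$ for all real $t\ge1$. For $k\ge0$ and $1/2\le\beta\le\rho<1$, a user has *type* $(k,\rho,\beta)$ if
$$c_t(a,a')=h_{a,a'}(t)+r_t(a,a'),\qquad h_{a,a'}\in\mathcal H(k,\rho),\qquad |r_t(a,a')|\le Bt^{\beta-1}.$$
The transients are fixed in advance. The residual function $r_t$ may depend arbitrarily on the history before round $t$.

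Every such user is $\rho$-imperfect, and type $(0,\rho,\rho)$ is the model of Cheng et al. The bound on $h$ must hold beyond the horizon. Otherwise an almost constant error of size $T^{\rho-1}$ would count as a transient.

**Learning goal.** The learner minimizes
$$\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\big[\mathrm{gap}(a_t)+\mathrm{gap}(a_t')\big].$$
This equals the dueling regret of Cheng et al. up to a factor between $\underline\sigma$ and $\overline\sigma$.

The learner knows only that the user's type belongs to a family $\mathcal I$, which may be infinite. We assume $k\le\bar k$ on $\mathcal I$ and, if $\nu=0$, that $\rho$ is bounded away from one. A *profile* assigns a target exponent $e_i\in[1/2,1)$ to each type $i=(k_i,\rho_i,\beta_i)$ in $\mathcal I$.

Write $\gamma_i=1-\rho_i$ and $m_i=\nu k_i$. For two types labeled so that $\rho_i\ge\rho_j$, and for $x>0$, define
$$l=\frac{(x-\gamma_i)_+}{\gamma_i},\qquad l'=\frac{(x+m_il-\gamma_j)_+}{m_i+\gamma_j},\qquad y_{ij}(x)=y_{ji}(x)=x+m_il+m_jl'. \tag{1}$$
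Since $x\le\gamma_i(1+l)$ and $\gamma_j\ge\gamma_i$, we have $l'\le l$. If $\rho_i=\rho_j$ then $l'=l$, so the labeling does not matter. We will show that these two types can make a true utility difference of $T^{-x}$ look as small as $T^{-y_{ij}(x)}$, and no smaller, by using their transients.

**Definition 2.** A profile is *admissible* if for all $i,j\in\mathcal I$, including $i=j$,
$$y_{ij}\big(1-\max\{e_i,e_j\}\big)\le\min\Big\{\frac{1-|e_i-e_j|}{2},\ 1-\beta_i,\ 1-\beta_j\Big\}. \tag{2}$$

For a single type, (2) reads $2\nu k(\rho-e)_+\le(1-\rho)(e-\beta)$. This is equivalent to $e\ge e^*(k,\rho,\beta)$, the exponent in the abstract.

## 3 The Intrinsic Limit of Extrapolation

**Theorem 1.** *Let $\mathcal A$ be the unit ball and $(\alpha,\kappa,\tau_0)=(1/2,3/2,1)$. Fix any link and any $B>0$. The following hold even if the learner knows $T$.*

1. *The worst-case regret against type $(k,\rho,\beta)$ is $\Omega(T^{e^*})$. For $\beta=1/2$, this holds with zero residual.*
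2. *If the worst-case regret against each $i\in\mathcal I$ is at most $T^{e_i+o(1)}$, then the profile is admissible.*

The term $|e_i-e_j|$ in (2) reflects the cost of exploring. Suppose $e_j\le e_i$. A learner with regret $T^{e_j}$ can afford only $T^{1-|e_i-e_j|}$ comparisons of actions whose gap is $T^{e_i-1}$. Those comparisons must suffice to tell the two users apart.

The core of the proof is the following construction.

**Lemma 1 (Masking).** *For any two types, any $x>0$ and any $T$, there are $h_i\in\mathcal H(k_i,\rho_i)$, $h_j\in\mathcal H(k_j,\rho_j)$ and $D=cT^{-x}\le1/2$ such that*
$$|D+h_i(t)+h_j(t)|\le BT^{-y_{ij}(x)}\qquad(1\le t\le T).$$

*Proof sketch.* The more imperfect user can carry an error of size $D$ until time $T^{1+l}$. Each of her rates cancels one order of its Taylor expansion in the clock. The other user then cancels part of the remainder on the shorter time scale $T^{1+l'}$. Appendix A gives the full proofs of Lemma 1 and Theorem 1.

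## 4 A Tight Algorithm for Every Admissible Profile

**Theorem 2.** *For every admissible profile, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le C\,d^{3/2}\,T^{e_i}\log^{4\bar k+2}(2dT)$$
*for every $T$, every $i\in\mathcal I$ and every user of type $i$.*

The algorithm uses two subroutines. Extrapolate estimates the true utility difference of a pair. Shrink, given in Appendix B.3, requests such estimates in $J$ batches of $N=2d+1$ pairs and uses them to reduce the candidate set. The constants $J$ and $\zeta$ come from Lemma 4. For a phase of length $H$, put
$$L=\Big\lfloor\frac{H}{J\log_2^2H}\Big\rfloor,\qquad \iota=\log(2NH^3),\qquad G=C_0\Big(\frac HL\Big)^{2\bar k+1/2}\sqrt{N\iota}.$$
Here $C_0\ge1$ is a sufficiently large constant. Let $H_0$ be a sufficiently large constant power of two.

> **Algorithm 1: Extrapolated Dueling**
>
> Choose any incumbent $\hat a$ and present $(\hat a,\hat a)$ for $H_0$ rounds. For $H=H_0,2H_0,4H_0,\dots$, use rounds $H+1,\dots,2H$ as follows.
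>
> 1. Set $K=\mathcal A$.
> 2. For $\tau=\tau_0,\tau_0/2,\dots,2\tau_0/H$, set $K\leftarrow\mathrm{Shrink}(K,\tau)$. Answer each batch by running Extrapolate on its $N$ pairs in parallel, with $\epsilon=\zeta^2\tau/N$.
> 3. Present $(\hat a,\hat a)$ in every round in which no pair is drawn.
> 4. When the phase ends, replace $\hat a$ by any point of $K$.
>
> **Extrapolate$(a,a',\epsilon)$**
>
> For $\omega=2^pH^{-1/2}$ with $p=0,\dots,\log_2H-1$, as long as $q:=G\omega/(N\epsilon)\le1/N$:
>
> 1. Let $W$ be the next $L$ rounds. In each, draw $(a,a')$ with probability $q$. Put $Z_t=Y_t/q$ if it is drawn, and $Z_t=0$ otherwise.
> 2. Look for $\Delta'\in[-\tau_0,\tau_0]$ and an error sequence $c'$, of some type $i\in\mathcal I$ with $H^{e_i-1}\le\omega$, such that
> $$\Big|\sum_{t\in I}\big(Z_t-\sigma(\Delta'+c'_t)\big)\Big|\le L\delta\quad\text{for all intervals }I\subseteq W,\qquad \delta=3\sqrt{\frac{\iota}{qL}}. \tag{3}$$
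> 3. If such a fit exists, return $\Delta'$.
>
> If the loop ends without a fit, return $0$.

Parallel calls share their windows, and at most one pair is drawn per round. This is possible because $Nq\le1$. A phase uses at most $J\log_2^2H$ windows, so they fit within it.

*Proof of Theorem 2.* The proof has four steps. The lemmas are proved in Appendix B.

**Step 1: curves that agree on a window have close limits**

The first lemma is the converse of Lemma 1.

**Lemma 2 (Separation).** *Let $u=D+h_i+h_j$ with $D\in\mathbb R$, $h_i\in\mathcal H(k_i,\rho_i)$ and $h_j\in\mathcal H(k_j,\rho_j)$. Let $\eta$ be the average of $|u|$ over $L\ge C$ consecutive rounds in $(H,2H]$. Then for every $x>0$,*
$$|D|\le C(H/L)^{2\bar k}\,H^{-x}\big(1+\eta H^{y_{ij}(x)}\big).$$

**Step 2: the first fit is accurate and cheap**

Call a window *good* if, for each pair still being sampled, the true utility difference and the true errors satisfy (3).

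**Lemma 3 (Extrapolation).** *With probability at least $1-1/H$, all windows of the phase are good. Suppose the user has type $j$, put $\omega_j=H^{e_j-1}$, and let $\epsilon\ge2G\omega_j$. As long as its windows are good, Extrapolate uses only values $\omega\le2\omega_j$, and its answer is within $\epsilon$ of $\mu(a)-\mu(a')$.*

The fitted type need not be the true one. Admissibility ensures that any wrong type that passes the test still predicts an accurate limit.

**Step 3: accurate differences halve the gap**

Call a compact convex set $K\subseteq\mathcal A$ *$\tau$-valid* if it contains $a^*$ and $\mathrm{gap}\le\tau$ on it.

**Lemma 4 (Shrinking).** *Fix $V\ge8\kappa/\alpha$, and put $\zeta=1/(2V^2)$ and $J=1+\lceil\zeta^{-1}\log\zeta^{-1}\rceil$. The procedure $\mathrm{Shrink}(K,\tau)$ requests $J$ batches of $N$ pairs in $K$ and returns a nonempty compact convex subset of $K$. If $K$ is $\tau$-valid and every answer has error at most $V\epsilon/2$, where $\epsilon=\zeta^2\tau/N$, then the output is $\tau/2$-valid.*

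We take $V=8\kappa/\alpha$, so errors of size $\epsilon$ are tolerated.

**Step 4: summing the regret**

Let the true type be $j$, and put $\tau^*=2NG\omega_j/\zeta^2$. Then $\epsilon\ge2G\omega_j$ exactly when $\tau\ge\tau^*$. Consider a round before which all completed windows of the phase were good. By Lemmas 3 and 4, the set $K$ is $\tau$-valid at each level reached, up to and including the first level with $\tau<\tau^*$.

At a level with $\tau\ge\tau^*$, the conditional expected cost of drawing a pair is at most
$$Nq\cdot2\tau=2NG\omega/\zeta^2\le2\tau^*.$$
At the remaining levels the sets are nested, so every drawn action has gap at most $\tau^*$. The cost is again at most $2\tau^*$.

If all windows are good, the next incumbent has gap at most $\max\{\tau^*,\tau_0/H\}$. A failure has probability at most $1/H$ and affects only this phase and the next, so it adds $\mathcal O(1)$ expected regret. The exploration in phase $H$ and the use of its output in phase $2H$ therefore cost at most $CNGH^{e_j}$ in total. Since $G\le C\sqrt d\,\log^{4\bar k+2}(2dH)$, summing over dyadic $H<T$ proves the theorem. ∎

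### 4.1 Applications of the Characterization

Theorems 1 and 2 reduce questions about adaptation to checking (2). Below, "attainable" means attainable by one learner up to logarithmic factors. Impossibility statements refer to the setting of Theorem 1. The proofs are in Appendix C.

**Proposition 1 (One unknown parameter is free).** *Fix $\beta$.*

1. *For known $\rho$, the minimax exponents of all types $(k,\rho,\beta)$ with $k\le\bar k$ are simultaneously attainable. The same learner can keep exponent $\rho$ against the unstructured type $(0,\rho,\rho)$.*
2. *For known $k$ and any $\bar\rho<1$, the minimax exponents of all types $(k,\rho,\beta)$ with $\rho\le\bar\rho$ are simultaneously attainable.*
3. *If two types with $k_i<k_j$ have the same minimax exponent $e>\beta$, no learner attains it against both. Such pairs exist whenever $\nu>0$.*

Like RoSMID, the learner in part 1 is told $\rho$. It keeps RoSMID's exponent against unstructured errors and improves on it against users who follow a learning curve. When $\rho$ is unknown, these two goals conflict.

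**Proposition 2 (Efficiency-robustness tradeoff).** *Fix $\theta\in[0,1/2)$ and a type $(k,\rho,\beta)$ with $\nu k>0$. Consider learners that attain exponent $\rho'+\theta$ against type $(0,\rho',\rho')$ for every $\rho'\in[1/2,1-\theta)$. The best exponent such a learner can attain against $(k,\rho,\beta)$ is*
$$\max\Big\{e^*(k,\rho,\beta),\ \rho-\frac{\theta(1-\rho)}{\nu k}\Big\}.$$

Take $\theta=0$. A learner that is optimal at every imperfection level then gains nothing in the exponent, even when each error is a single decaying exponential.

**Proposition 3 (Unknown link).** *Suppose that, about the link, the learner knows only $\underline\sigma$, $\overline\sigma$ and a bound on $|\sigma''|$. The bound of Theorem 2 is attainable for every profile that is admissible after each $\beta_i$ is replaced by $\max\{\beta_i,2\rho_i-1\}$.*

Thus $e^*$ remains the minimax exponent for $\rho\le(1+\beta)/2$. An exponent strictly below $\rho$ is attainable whenever $\beta<\rho$.

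## 5 Conclusion

A learner can get polynomially ahead of a human who follows a learning curve, and condition (2) describes exactly how far. The results are theoretical and are tight in the exponent of $T$. We do not claim that the factor $d^{3/2}$ is optimal or that the algorithm is computationally efficient. The exact rates remain open for an unknown clock $\nu$, and for an unknown link when $\rho>(1+\beta)/2$.

## A Proofs for Theorem 1

### A.1 Proof of Lemma 1

Label the types as in (1) and write $y=y_{ij}(x)$. If $y=x$, take $h_i=h_j=0$ and $c\le\min\{B,1/2\}$. Otherwise $\nu>0$ and $l>0$.

Put $S=T^{1+l}$ and $S'=T^{1+l'}\le S$. Let $n=k_i+k_j$ if $l'>0$, and $n=k_i$ otherwise. Choose the increasing rates
$$\lambda_p=p/S^\nu\quad(p\le k_i),\qquad \lambda_p=p/S'^{\,\nu}\quad(k_i<p\le n).$$
Let $X$ be a sum of independent exponential variables with these rates, and put $u(t)=D\,\mathbb P(X\le t^\nu)$. Partial fractions in the Laplace transform of $X$ give
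$$u(t)=D-D\sum_{p=1}^n\pi_p\exp(-\lambda_pt^\nu),\qquad \pi_p=\prod_{p'\ne p}\frac{\lambda_{p'}}{\lambda_{p'}-\lambda_p}.$$
Let $h_i$ collect the exponential terms with $p\le k_i$, and let $h_j$ collect the rest. Then $u=D+h_i+h_j$.

The event $X\le t^\nu$ forces every summand to be at most $t^\nu$. Hence, for $t\le T$,
$$0\le u(t)\le D\prod_p\lambda_pT^\nu=c\,n!\,T^{-y}.$$

It remains to check the bounds on the transients. Distinct rates satisfy $|\lambda_{p'}-\lambda_p|\ge\max\{\lambda_p,\lambda_{p'}\}/n$. Each factor of $\pi_p$ is therefore at most $n\min\{1,\lambda_{p'}/\lambda_p\}$ in absolute value. Thus $|\pi_p|\le C$ for $p\le k_i$, and $|\pi_p|\le C(S'/S)^{m_i}$ for $p>k_i$.

We also have $\exp(-v^\nu)\le Cv^{-\gamma}$ for all $v>0$ and $\gamma\in(0,1]$. Consequently,
$$|h_i(t)|\le CD\,S^{\gamma_i}t^{-\gamma_i}=Cc\,t^{-\gamma_i}.$$
If $l'=0$, then $h_j=0$. If $l'>0$, its definition gives
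$$|h_j(t)|\le CD\,(S'/S)^{m_i}S'^{\,\gamma_j}t^{-\gamma_j}=Cc\,t^{-\gamma_j}.$$
Taking $c$ small enough proves all three bounds. ∎

### A.2 Proof of Theorem 1

Take $D$ and $u=D+h_i+h_j$ from Lemma 1, with the two types in either order. Let $a_{(1)}$ denote the first coordinate of $a$, and define
$$\phi(a)=\tfrac12\sin\big(a_{(1)}/\sqrt D\big),\qquad \mu_0(a)=-\tfrac12\|a\|^2,\qquad \mu_1=\mu_0+D\phi.$$
Both utilities have the stated constants. Put $\psi(a,a')=\phi(a)-\phi(a')\in[-1,1]$.

Instance 0 has utility $\mu_0$ and error $-\psi h_j(t)$, so it has type $j$. Instance 1 has utility $\mu_1$ and error $\psi h_i(t)$, so it has type $i$. The arguments of the link in the two instances differ by $\psi u(t)$. Write $R_0,R_1$ for the regrets and $P_0,P_1$ for the laws of the interaction.

*No action is good in both instances.* We have $\max\mu_0=0$ and $\max\mu_1\ge D(\tfrac12\sin\tfrac12-\tfrac18)>0.114D$. Also,
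$$\mu_0(a)+\mu_1(a)\le-a_{(1)}^2+\tfrac12\sqrt D\,|a_{(1)}|\le D/16.$$
Hence $\mathrm{gap}_0+\mathrm{gap}_1\ge D/20$ everywhere.

Let $F$ be the event that the realized regret under $\mu_0$ is at least $TD/20$. On its complement, the realized regret under $\mu_1$ is at least $TD/20$. The Bretagnolle–Huber inequality states that $P_0(F)+P_1(F^c)\ge\frac12\exp(-\mathrm{KL}(P_0\|P_1))$. It gives
$$R_0+R_1\ge cT^{1-x}\exp\big(-\mathrm{KL}(P_0\|P_1)\big). \tag{4}$$

*Information costs regret.* Since $|\sin v|\le|v|$, we have $\psi(a,a')^2\le(\mathrm{gap}_0(a)+\mathrm{gap}_0(a'))/D$. The link is Lipschitz and bounded away from $0$ and $1$ on the relevant interval. By the chain rule,
$$\mathrm{KL}(P_0\|P_1)\le C\,\mathbb E_0\sum_{t\le T}\psi(a_t,a_t')^2u(t)^2\le CT^{x-2y}R_0. \tag{5}$$

*A residual can remove all information.* Suppose $y\ge1-\beta$, where $\beta=\max\{\beta_i,\beta_j\}$. Then $|\psi u(t)|\le Bt^{\beta-1}$ for $t\le T$. Give the corresponding user the residual $\pm\psi u(t)$ up to time $T$, with the sign that cancels the difference. Then $P_0=P_1$.

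For part 1, take $i=j$ and $x=1-e^*$, so that $y=1-\beta$. With the residual, (4) proves the claim. If $\beta=1/2$ and there is no residual, then either $R_0\ge T^{1-x}$, or (5) is bounded by a constant and (4) applies.

For part 2, suppose (2) fails for a pair with $e_j\le e_i$. By continuity, there is $x\in(0,1-e_i)$ such that either $y>1-\max\{\beta_i,\beta_j\}$ or $x-2y+e_j<0$. In the first case we make the divergence zero. In the second it tends to zero by (5). In both cases (4) gives $R_0+R_1\ge cT^{1-x}$. This contradicts the assumed regret bounds, because $1-x>e_i\ge e_j$. ∎

## B Proofs for Theorem 2

### B.1 Proof of Lemma 2

*A growth bound.* Let $E$ be the shift operator on sequences. If $\prod_{s=0}^n(E-z_s)v=0$ with all $|z_s|\le1$, then
$$|v_p|\le(1+2p)^n\max_{0\le s\le n}|v_s|\qquad(p\ge0). \tag{6}$$
This is clear for $n=0$. For the induction step, let $M$ be the maximum and put $v'=(E-z_n)v$. The first $n$ terms of $v'$ are bounded by $2M$. Therefore
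$$|v_p|\le|v_0|+\sum_{s<p}|v'_s|\le M+2Mp(1+2p)^{n-1}\le M(1+2p)^n.$$
The bound applies to a constant plus $n$ decaying exponentials, sampled along any increasing arithmetic progression of clock values.

*From an average to a progression.* Put $n=k_i+k_j$. If $u$ is constant, then $|D|=\eta$ and the claim follows from $y_{ij}(x)\ge x$. Otherwise, Rolle's theorem in the clock variable shows that $u$ and its derivative each have at most $n$ zeros.

Hence $|u|$ is monotone on a real subinterval of the window of length at least $(L-1)/(2n+1)$. The half of this interval on which $|u|$ is larger contains at least $cL$ integers. So $|u|\le C\eta$ on the other half. The image of that half under $\chi$ contains a progression
$$s_0,\ s_0+b,\ \dots,\ s_0+nb,\qquad b=cH^\nu L/H\le H^\nu.$$

*The case $\nu=0$.* Within each transient, merge equal rates and discard zero terms. The bound on the transient as $t\to\infty$ forces every remaining rate to be at least $\min\{\gamma_i,\gamma_j\}$. Apply $\prod_p(E-\exp(-\lambda_pb))$ to $u$ along the progression. Only the constant survives, so
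$$|D|\prod_p\big(1-\exp(-\lambda_pb)\big)\le C\eta.$$
Each factor is at least $cL/H$. Since $y_{ij}(x)=x$ in this case, the claim follows.

*The case $\nu>0$.* Label the types as in (1), and put
$$S=H^{1+l},\qquad S'=H^{1+l'},\qquad P=\lceil S'^{\,\nu}/b\rceil,\qquad Q=\lceil(S/S')^\nu\rceil.$$
We extrapolate twice. By (6), $|u|\le CP^n\eta$ at the clock values $s_0+pPb$ for $p=1,\dots,k_i+1$. These correspond to times at least $S'$, so at these points
$$|D+h_i|\le CP^n\eta+BS'^{\,-\gamma_j}.$$

The function $D+h_i$ has only $k_i$ decaying terms. Apply (6) to it along this coarser progression, up to $p=Q$. That point corresponds to a time at least $S$, so
$$|D|\le(2Q)^{k_i}\big(CP^n\eta+BS'^{\,-\gamma_j}\big)+BS^{-\gamma_i}.$$
By (1), the three terms are controlled by
$$Q^{k_i}P^n\le C(H/L)^nH^{m_il+m_jl'}=C(H/L)^nH^{y_{ij}(x)-x},$$
$$Q^{k_i}S'^{\,-\gamma_j}\le CH^{m_il-\gamma_j-(m_i+\gamma_j)l'}\le CH^{-x},\qquad S^{-\gamma_i}\le H^{-x}.$$
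This proves the lemma. ∎

### B.2 Proof of Lemma 3

*Concentration.* Condition on the history before a window, fix a pair that is still being sampled, and let $\Delta=\mu(a)-\mu(a')$. The variables $Z_t-\sigma(\Delta+c_t(a,a'))$ are martingale differences. Their absolute values and conditional variances are at most $1/q$.

We use the inequality of Freedman (1975). A sum of martingale differences bounded by $M$, with total conditional variance at most $v$, exceeds $\sqrt{2v\iota}+2M\iota/3$ in absolute value with probability at most $2\exp(-\iota)$.

Here $q\ge\sqrt{N\iota/H}/\tau_0$, so $qL\ge\iota$ for $H\ge H_0$. Freedman's threshold is then at most $L\delta$. The phase contains at most $NH^2$ combinations of a pair and an interval. A union bound gives failure probability at most $1/H$.

*Stopping.* The first grid value $\omega\ge\omega_j$ satisfies $\omega\le2\omega_j\le\epsilon/G$, so it is allowed by the loop. The true parameters pass the test at that value. The procedure therefore returns at some $\omega\le2\omega_j$, with a fit $(\Delta',h'+r')$ of some type $i$ for which $\omega_i:=H^{e_i-1}\le\omega$.

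*Accuracy.* Put $u=(\Delta-\Delta')+h_{a,a'}-h'$. The window splits into at most $2\bar k+1$ intervals on which $u$ does not change sign. On each of them, subtract (3) for the fit from (3) for the truth, and remove the residuals using $\sigma'\le\overline\sigma$. Since $\sigma'\ge\underline\sigma$, the average $\eta$ of $|u|$ satisfies
$$\eta\le C\big(\delta+H^{\beta_i-1}+H^{\beta_j-1}\big).$$

Take $x=1-\max\{e_i,e_j\}$ and $y=y_{ij}(x)$. Then $\bar\omega:=H^{-x}=\max\{\omega_i,\omega_j\}\le\epsilon/G$. Admissibility gives
$$H^{y+\beta_i-1}\le1,\qquad H^{y+\beta_j-1}\le1,\qquad H^y\le\sqrt{H\omega/\bar\omega}.$$
Substituting the values of $\delta$ and $q$ yields
$$\eta H^y\le C+C\sqrt{\frac{N\iota H}{L}\cdot\frac{\epsilon}{G\bar\omega}}.$$
By Lemma 2 and $\bar\omega\le\epsilon/G$,
$$|\Delta-\Delta'|\le C(H/L)^{2\bar k+1/2}\sqrt{N\iota}\,\frac{\epsilon}{G}.$$
This is at most $\epsilon$ when $C_0$ is large enough. ∎

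### B.3 The procedure Shrink and the proof of Lemma 4

We combine a volumetric spanner (Hazan and Karnin, 2016), obtained by the exchange argument of Bhaskara et al. (2023), with inexact Frank–Wolfe steps (Jaggi, 2013).

*The design.* Lift each $a\in K$ to $\tilde a=(a,1)$, and work in the span of the lifted set. Choose $v_1,\dots,v_N\in K$, with repetitions allowed, to maximize the determinant of $\Sigma=\sum_p\tilde v_p\tilde v_p^\top$.

Adding $\tilde a$ multiplies the determinant by $1+\tilde a^\top\Sigma^{-1}\tilde a$. The resulting $2d+2$ leverage scores sum to at most $d+1$. Removing the point with the smallest score therefore retains at least half of the determinant. Maximality implies $\tilde a^\top\Sigma^{-1}\tilde a\le1$.

It follows that the affine functions $\varphi_p(a)=\tilde v_p^\top\Sigma^{-1}\tilde a$ satisfy
$$\tilde a=\sum_p\varphi_p(a)\tilde v_p,\qquad \sum_p|\varphi_p(a)|\le\sqrt N\qquad(a\in K).$$

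*The procedure.* Put $s=\zeta/\sqrt N$ and $\varepsilon_0=\zeta V\tau$, and note that $\epsilon=s^2\tau$. A batch at $w\in K$ requests the pairs $(w+s(v_p-w),w)$ for $p\le N$. From the answers $\hat\Delta_p$ it forms
$$\hat g_w(a)=s^{-1}\sum_p\varphi_p(a)\hat\Delta_p.$$
Start at any $w\in K$ and repeat the following $J-1$ times: request a batch, find a maximizer $v$ of $\hat g_w$ over $K$, and set $w\leftarrow w+\zeta(v-w)$. Request one last batch at the final $w$, and return
$$K'=\{a\in K:\ \|a-w\|^2\le6\varepsilon_0/\alpha,\ \ \hat g_w(a)\ge-\varepsilon_0\}.$$
If this set is empty, return $\{w\}$.

*Analysis.* Suppose $K$ is $\tau$-valid and the answers have the stated accuracy. Strong concavity gives $\mathrm{gap}(a)\ge\frac\alpha2\|a-a^*\|^2$, so
$$\kappa\,\mathrm{diam}(K)^2\le8\kappa\tau/\alpha\le V\tau.$$
Let $g_w(a)=\langle\nabla\mu(w),a-w\rangle$. By smoothness, the true differences obey $|\Delta_p-sg_w(v_p)|\le s^2V\tau/2$. Hence $|\hat g_w-g_w|\le\sqrt N\,sV\tau=\varepsilon_0$ on $K$.

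Concavity gives $g_w(v)\ge g_w(a^*)-2\varepsilon_0\ge\mathrm{gap}(w)-2\varepsilon_0$. One step therefore leaves a gap of at most
$$(1-\zeta)\,\mathrm{gap}(w)+2\zeta\varepsilon_0+\tfrac12\zeta^2V\tau=(1-\zeta)\,\mathrm{gap}(w)+\tfrac52\zeta\varepsilon_0.$$
The final gap is at most $\zeta\tau+\frac52\varepsilon_0\le3\varepsilon_0$. Together with $g_w(a^*)\ge0$, this shows that $a^*\in K'$. For every $a\in K'$, smoothness gives
$$\mathrm{gap}(a)\le3\varepsilon_0+2\varepsilon_0+3\kappa\varepsilon_0/\alpha\le V\varepsilon_0=\tau/2.$$
This proves the lemma. ∎

We record one more bound for later use. On a $\tau$-valid set, $|g_w(v_p)|\le\tau+4\kappa\tau/\alpha$. Hence $|\Delta_p|\le9(\kappa/\alpha)s\tau$, and
$$\Delta_p^2\le81(\kappa/\alpha)^2\tau_0\,\epsilon. \tag{7}$$

## C Proofs for Propositions 1–3

### C.1 Proof of Proposition 1

Assign each type $(k_i,\rho_i,\beta)$ its minimax exponent $e_i$, and put $l_i=(\rho_i-\beta)/(2m_i+\gamma_i)$. Then
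$$1-e_i=\gamma_i(1+l_i),\qquad 2m_il_i=e_i-\beta. \tag{8}$$
Take a pair with $e_i\ge e_j$ and put $x=1-e_i$. To verify (2), it suffices to show $y_{ij}(x)\le x+m_il_i+m_jl_j$. Indeed, by (8) the right side equals $1-\beta-(e_i-e_j)/2$, and $\beta\ge1/2$.

*Part 1.* If $\rho_i=\rho_j$, then $l=l'=l_i\le l_j$, which gives the required bound. For a pair that includes the unstructured type $(0,\rho,\rho)$, we have $x=y=1-\rho$. Condition (2) then holds because both exponents are at least $1/2$.

*Part 2.* Let $m_i=m_j=m$ and $\rho_i\ge\rho_j$. Then $e_i\ge e_j$ and $l=l_i\ge l_j$. By (8),
$$x+ml_i-\gamma_j=(m+\gamma_j)l_j-m(l_i-l_j).$$
So $l'\le l_j$, which again gives the required bound.

*Part 3.* If $e_i=e_j>\beta$ and $k_i<k_j$, then (8) gives $0<m_i<m_j$, $l_i>l_j$ and $\gamma_i<\gamma_j$. Thus $l=l_i$ and
$$l'=\frac{\gamma_jl_j+m_il_i}{m_i+\gamma_j}>l_j.$$
It follows that $y_{ij}(x)>1-\beta$, which violates (2). Such pairs exist because, for $\nu k>0$, the map $\rho\mapsto e^*$ takes $[\beta,1)$ onto itself. ∎

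### C.2 Proof of Proposition 2

Let $e$ be the exponent assigned to $(k,\rho,\beta)$, and put $z=\nu k(\rho-e)_+/(1-\rho)$. We must show that the profile is admissible exactly when
$$2z\le e-\beta\qquad\text{and}\qquad z\le\theta.$$
The first inequality is (2) for this type paired with itself. For two unstructured types we have $y(x)=x$, and (2) always holds.

Now pair the given type with $(0,\rho',\rho')$. Let $\bar e$ and $\underline e$ be the larger and the smaller of $e$ and $\rho'+\theta$. With either labeling, (1) gives
$$y=1-\bar e+\nu k\frac{(\rho-\bar e)_+}{1-\rho}\le1-\bar e+z.$$
If both inequalities hold, then $y\le1-\rho'$ and $y\le1-\beta$. Also,
$$2y\le(1-\bar e)+(1-\beta)\le1-\bar e+\underline e.$$
These three bounds are (2).

Conversely, suppose $2z\le e-\beta$ but $z>\theta$. Then $\rho'=e-\theta$ lies in $[1/2,1-\theta)$. For this choice, $y=1-e+z>1-\rho'$, which violates (2). ∎

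### C.3 Proof of Proposition 3

For a pair with true difference $\Delta$, Taylor's theorem gives
$$\sigma(\Delta+h(t)+r_t)=\sigma(\Delta)+\sigma'(\Delta)h(t)+\tilde r_t,\qquad |\tilde r_t|\le C\big(t^{\beta-1}+t^{2\rho-2}\big).$$
After enlarging $B$, this is feedback of type $(k,\rho,\max\{\beta,2\rho-1\})$ through the known link $z\mapsto\frac12+z$, with limit $\sigma(\Delta)-\frac12$.

The proof of Lemma 3 uses only the slope bounds of the link and the fact that the observations are binary. So Extrapolate, run with this link and $\Delta'\in[-\frac12,\frac12]$, estimates $\sigma(\Delta)-\frac12$ to within $\epsilon$ under the same conditions.

Run Algorithm 1 for the utility $\sigma'(0)\mu$, using the known constants $\underline\sigma\alpha$, $\overline\sigma\kappa$ and $\overline\sigma\tau_0$. On a valid set, (7) gives
$$\big|\sigma(\Delta)-\tfrac12-\sigma'(0)\Delta\big|\le C\Delta^2\le C_1\epsilon$$
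for every requested pair, where $C_1$ does not depend on $V$. Enlarge $V$ so that $V\ge2(C_1+1)$. Lemma 4 then applies, and Step 4 is unchanged. The regrets for $\mu$ and $\sigma'(0)\mu$ differ by a constant factor. ∎
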